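# Physics from One Turning Point: Identifiability of Time-Invariant Linear ODEs of Every Order from Video

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder trained to make its output obey a differential equation may satisfy that equation with the wrong coefficients. Wang et al. (2026a) rule this out for second-order linear ODEs when the state map is $C^2$ and every level in an interval is crossed with three distinct velocities. We prove an identifiability theorem for linear time-invariant ODEs of **every order**, with no regularity assumption on the state map. For every such equation other than the undamped second-order one, and almost every initial condition, a clip determines the coefficients **if and only if the motion reverses direction at least once**. At order two there are no exceptional initial conditions, and at order three we show that they can occur. We also classify all exact fits at an asymmetric turning point. For an equation of order $n$ with a unique equilibrium, $2n$ generic pairs of matching frames suffice, and this number is optimal for oscillatory systems with simple roots. The coefficient error is at most linear in the ODE residual.

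## 1. Introduction

A video model can reproduce a motion without recovering the law behind it. This matters when a camera is used to measure frequencies or damping rates. Encoder-only methods map each frame to a latent number and fit a differential equation to the resulting curve (Garcia et al., 2025). The latent is an unknown function of the physical state, so a perfect fit does not by itself show that the fitted coefficients are correct.

Wang et al. (2026a) gave a sufficient condition for the equation $z''+\gamma_1z'+\gamma_0z=0$. At a fixed state, the latent residual is a quadratic polynomial in the velocity. Three distinct velocities make this polynomial vanish, which forces the state map to be affine and identifies $(\gamma_1,\gamma_0)$. They name multi-mode and forced systems as open directions.

Both directions lead to higher-order equations. One coordinate of a linear structure with $k$ degrees of freedom obeys an equation of order $2k$. An oscillator driven by an unknown sinusoid obeys one of order four. At order $n$, the residual involves $n$ derivatives of the state map and $n-1$ derivatives of the state, so the quadratic argument no longer applies. We therefore ask:

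> *How much motion must a video contain to determine a linear law of arbitrary order?*

The answer does not grow with the order. Near a turning point, each state is seen twice, and the two times define a local involution of the time axis. Every latent curve is invariant under this involution, whatever the encoder. We show that the involution almost always determines the equation.

**Contributions.** We (i) prove that one turning point is necessary and sufficient for identifiability at every order, for almost every initial condition; (ii) give spectral conditions under which every trajectory that excites all modes is covered, even if the latent order is overspecified; (iii) classify the fits that remain for exceptional trajectories; (iv) show that two overlapping clips can replace the turning point when $n\ge3$; and (v) obtain a sharp count of matching frames and a linear error bound for inexact fits.

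## 2. Related Work

**Decoder-free identifiability from video.** The closest result is Theorem 4.2 of Wang et al. (2026a), whose observation model we adopt. Wang et al. (2026b) extend the velocity argument to nonlinear scalar second-order families and bound the affine mismatch under approximate residuals. They show that three velocities are needed for unrestricted semilinear coefficients, and note that narrower families may need fewer. Both papers concern order two and $C^2$ state maps. Our main theorem contains the former result and covers all orders. We do not treat nonlinear laws.

**Trajectory-based system identification.** Single-trajectory identifiability of linear systems is well understood when the state is observed directly (Stanhope et al., 2014). A linear system followed by an unknown static map is a Wiener system. Blind methods for such systems can use several output channels (Van Vaerenbergh et al., 2013), whereas we have one scalar free response. Our upper bound on matching frames adapts the dimension count of Sontag (2002).

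**Factorization under composition.** Common right factors of entire functions were studied by Eremenko and Rubel (1996) and Ng (2001). Steinmetz (1980) proved that meromorphic solutions of linear ODEs with rational coefficients are pseudo-prime. Lemma B.3 below is close to what these results give together, although we derive it from a theorem of Ax (1971).

Three other ideas come from this literature. Noda (1981) used critical values to prove generic primeness. Zannier (2008) expanded an inner factor at infinity. Chèze (2010) used Newton polytopes to test indecomposability. Our main technical work, Lemmas B.4 and B.5, proves generic rigidity inside the solution space of *each fixed* equation, including those with repeated or resonant roots.

## 3. Problem setting

**ODE model.** Write $D=d/dt$ and $p(s)=s^n+\gamma_{n-1}s^{n-1}+\dots+\gamma_0$, with $n\ge2$ and $\gamma\in\mathbb R^n$. The physical state is a nonconstant real solution of

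$$p(D)z=g,\qquad g\in\mathbb R. \tag{1}$$

We assume $(\gamma_0,g)\ne(0,0)$, since otherwise (1) integrates to an equation of the same form and lower order. The *initial condition* of $z$ is $(z(0),\dots,z^{(n-1)}(0))\in\mathbb R^n$.

**Video and encoder.** A clip shows $z$ on an open time interval $I$, called its window. A per-frame encoder produces a scalar latent $\hat z(t)$, to which we fit

$$q(D)\hat z=\hat g,\qquad q(s)=s^m+\eta_{m-1}s^{m-1}+\dots+\eta_0, \tag{2}$$

with real $\eta$ and $\hat g$. The latent order is $m=n$ unless stated otherwise.

**Definition 3.1 (Exact fit).** An *exact fit* is a triple $(f,q,\hat g)$ in which $f:z(I)\to\mathbb R$ is nonconstant and $\hat z=f\circ z$ solves (2) on $I$.

The relation $\hat z=f\circ z$ is the state consistency of Wang et al. (2026a), without their smoothness assumption. We do not assume that $f$ is injective.

**Definition 3.2 (Identifiable clip).** A clip is *identifiable* if every exact fit of order $n$ has $\eta=\gamma$ and has $f$ affine on all of $z(I)$.

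## 4. Main theoretical results

### 4.1. Identifiability with continuous-time observations

#### 4.1.1. A geometric condition

**Definition 4.1 (Turning point and fold map).** A *turning point* is a time $t_*$ at which $z$ has a local extremum. It is *symmetric* if $z(t_*+t)=z(t_*-t)$ for all $t$, and *asymmetric* otherwise.

Near $t_*$, write $z-z(t_*)=\pm\varphi^{2k}$, where $\varphi$ is real analytic, $\varphi(t_*)=0$ and $\varphi'(t_*)>0$. The *fold map* is $\sigma=\varphi^{-1}\circ(-\varphi)$.

Thus $\sigma(t)$ is the other nearby time at which the state equals $z(t)$. The map $\sigma$ is analytic, and $\sigma'(t_*)=-1$. It is affine exactly when $t_*$ is symmetric.

#### 4.1.2. Single-trajectory identifiability

**Theorem 4.2 (One turning point suffices at every order).** Fix any equation (1), excluding only the case $n=2$, $\gamma_1=0$. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^n$, empty when $n=2$, such that the following holds for every nonconstant solution with initial condition outside $\mathcal N$ and every window $I$.

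1. If $I$ contains a turning point, the clip is identifiable.
2. If $I$ contains no turning point, every $\eta\in\mathbb R^n$ occurs in an exact fit.

The proof is in App. C.1. The roots of $p$ may be real, complex, repeated or commensurate, and the window may be arbitrarily short.

**Remark 4.3 (Comparison with three-slope coverage).** Take $n=2$ and $g=0$. A level attained with three distinct velocities forces a turning point. It also forces $\gamma_0\ne0$, since otherwise $z$ is monotone, and $\gamma_1\ne0$, since otherwise $(z')^2$ is a function of $z$. Hence Theorem 4.2 implies the single-trajectory theorem of Wang et al. (2026a).

It also covers critically damped and overdamped clips with a turning point. In the underdamped regime, turning points are half a period apart. Their sufficient window of two periods thus becomes any window longer than half a period, and part 2 shows that this is optimal.

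#### 4.1.3. Explicit guarantees for nonresonant dynamics

Let $\lambda_1,\dots,\lambda_n$ be the roots of $p$. When they are distinct and nonzero, $z=g/\gamma_0+\sum_jc_je^{\lambda_jt}$. We say that $z$ *excites all modes* if every $c_j\ne0$.

**Theorem 4.4 (Nonresonant spectra and overspecified order).** Let $n\le m<n(n+1)/2$, and assume one of the following.

- **(a)** The roots are linearly independent over $\mathbb Q$.
- **(b)** No three of $0,\lambda_1,\dots,\lambda_n$ are collinear, and the sums $\sum_jk_j\lambda_j$ with $k\in\mathbb Z_{\ge0}^n$ and $\sum_jk_j\le m$ are pairwise distinct.

Then every solution that excites all modes has its initial condition outside $\mathcal N$. On any window containing a turning point of such a solution, every exact fit of order $m$ has $f$ affine and $p\mid q$. This conclusion fails for $m=n(n+1)/2$.

The proof is in App. C.2. Condition (a) holds for almost every $\gamma$. Condition (b) is a finite list of open conditions.

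#### 4.1.4. When identifiability fails

An *exponential polynomial* is a finite sum $\sum_\lambda a_\lambda(t)e^{\lambda t}$ with polynomial coefficients. The next theorem has no genericity assumption.

**Theorem 4.5 (Classification of exact fits).** Let $z$ be any nonconstant solution of (1), and let $I$ be any window.

1. Suppose $I$ contains an asymmetric turning point. A nonconstant $f$ belongs to an exact fit of some order if and only if
$$z=P(h),\qquad f=Q\circ\bigl(P|_{h(I)}\bigr)^{-1},$$
where $h$ is a real exponential polynomial, $P$ and $Q$ are real polynomials, and $P$ is injective on $h(I)$.
2. Otherwise, infinitely many second-order polynomials $q$ occur in exact fits, and the clip is not identifiable.

The proof is in App. C.3. When $n=2$ and $\gamma_1=0$, every turning point is symmetric. The exclusion in Theorem 4.2 is therefore necessary.

#### 4.1.5. Multi-trajectory identifiability

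For two clips, a *joint exact fit* uses one triple $(f,q,\hat g)$ on both, with $f$ nonconstant on the union of their ranges.

**Theorem 4.6 (Two overlapping clips suffice).** Let $n\ge3$, and let $z_1$ solve (1) with initial condition outside $\mathcal N$. For almost every initial condition of a second solution $z_2$, the following holds. Whenever $z_1(I_1)\cap z_2(I_2)$ contains an open interval, every joint exact fit has $\eta=\gamma$ and has $f$ affine on $z_1(I_1)\cup z_2(I_2)$.

The proof is in App. C.4. Both clips may be monotone.

### 4.2. Finitely many frames and inexact fits

In this subsection, $\gamma_0\ne0$, the solution $z$ is as in Theorem 4.2, and $I$ is a bounded window containing a turning point $t_*$. Let $J_0\subset I$ be a small compact interval around $t_*$ with $\sigma(J_0)=J_0$. Let $J$ be the interior of its part to the right of $t_*$.

#### 4.2.1. Matching frames

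Call $\eta\in\mathbb R^n$ *compatible* with $t_1,\dots,t_k\in J$ if, for some $\hat g$, a nonconstant real solution $w$ of (2) satisfies

$$w(t_i)=w(\sigma(t_i)),\qquad i=1,\dots,k. \tag{3}$$

Condition (3) says exactly that $w$ is a function of $z$ on these $k$ pairs of frames.

**Theorem 4.7 ($2n$ matching pairs).**

1. For almost every $(t_1,\dots,t_{2n})\in J^{2n}$, the only compatible vector is $\eta=\gamma$, and the corresponding $w$ is affine in $z$.
2. If the roots of $p$ are simple and not all real, then almost every $(t_1,\dots,t_{2n-1})\in J^{2n-1}$ admits infinitely many compatible vectors.

The proof is in App. C.5.

#### 4.2.2. Residual bound

Let $\|\cdot\|$ denote the root-mean-square norm on $I$, and put $\operatorname{sd}(v)=\min_{b\in\mathbb R}\|v-b\|$.

**Theorem 4.8 (Stability, uniformly over encoders).** For each $B\ge|\gamma|$ there is a constant $C=C(z,I,B)$ such that

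$$\operatorname{sd}(\hat z)\,|\eta-\gamma|+\min_{a,b\in\mathbb R}\|\hat z-az-b\|\le C\Bigl(\|q(D)\hat z-\hat g\|+\|\hat z-f\circ z\|\Bigr) \tag{4}$$

for all real $\hat z\in H^n(I)$, all $|\eta|\le B$, all $\hat g\in\mathbb R$, and all $f$ with $f\circ z\in L^2(I)$.

The proof is in App. C.6. In particular, a state-consistent encoder with $\operatorname{sd}(\hat z)\ge\tau$ and continuous-time mean squared residual $\mathcal L$ satisfies $|\eta-\gamma|\le C\sqrt{\mathcal L}/\tau$.

## 5. Examples

**A two-mode structure.** Take $n=4$, with two damped oscillatory modes whose roots satisfy condition (a), and excite both modes. One turning point of the observed coordinate determines both frequencies and both damping rates. Any exact fit of order at most nine has an affine state map. Eight generic matching pairs identify the fourth-order equation, and seven do not.

**An exceptional trajectory at order three.** On $I=(0,\infty)$, let $h=e^{-t}-e^{-2t}$. Then

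$$z=h^2=e^{-2t}-2e^{-3t}+e^{-4t},\qquad z+\sqrt z=e^{-t}-2e^{-3t}+e^{-4t}.$$

The clip has a turning point at $\log2$. Nevertheless, the smooth increasing map $f(u)=u+\sqrt u$ changes the roots from $\{-2,-3,-4\}$ to $\{-1,-3,-4\}$. So $\mathcal N$ cannot always be empty.

**Three-slope coverage does not remove the exceptions.** Let $h=e^{-t}\cos t$ and $z=h+h^2/4$ on $(0,\infty)$. Then $z$ solves an equation of order five and inherits three-slope coverage from $h$. The map $f(u)=2\sqrt{1+u}-2$ gives $\hat z=h$, which solves infinitely many equations of order five.

## 6. Conclusion

Apart from the undamped second-order case, one reversal of motion identifies a scalar linear time-invariant law of any order for almost every initial condition. At an asymmetric turning point, every remaining ambiguity comes from polynomial composition.

The results have three main limitations. The observed state is scalar. Theorem 4.7 needs exactly matching frames, which a fixed frame grid need not supply. The constant in (4) comes from compactness and may be large for short windows or nearly symmetric turning points. An explicit bound on that constant would turn the criterion into a rule for choosing the clip length.

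## A. Solutions of linear time-invariant ODEs

Let $\mathcal E$ be the ring of complex exponential polynomials $h=\sum_\lambda a_\lambda(t)e^{\lambda t}$, regarded as entire functions. The *exponents* of $h$ are the $\lambda$ with $a_\lambda\ne0$, and $a_0$ is its *polynomial part*. Every solution of (1) or (2) on an interval extends uniquely to an element of $\mathcal E$.

For a monic complex polynomial $p$ of degree $n$, put

$$V_p=\{v\in\mathcal E:\ p(D)v'=0\}.$$

This space is translation invariant and contains the constants. It has coordinates $v(0),\dots,v^{(n)}(0)$. Let $\operatorname{ord}v$ be the least degree of a $p$ with $v\in V_p$. This minimal polynomial divides every $q$ with $v\in V_q$, and its nonzero roots are the nonzero exponents of $v$.

We use three elementary facts.

**(F1) Ring structure.** Every finite subset of $\mathcal E$ lies in a ring $R=\mathbb C[t,e^{\pm\mu_1t},\dots,e^{\pm\mu_rt}]$, where $r\ge1$ and the $\mu_j$ are linearly independent over $\mathbb Q$. The functions $t,e^{\mu_1t},\dots,e^{\mu_rt}$ are algebraically independent. Hence $R$ is a unique factorization domain, and so is integrally closed. Comparing degrees in $t$ shows that if $P$ is nonconstant and all coefficients $a_\lambda$ of $P(h)$ are constants, then the same holds for $h$.

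**(F2) Low order.** We have $\operatorname{ord}h\le1$ exactly when $h=a+bt$ or $h=a+be^{\mu t}$. If $\operatorname{ord}h\ge2$, then $h$ takes every complex value. Indeed, by Hadamard's factorization theorem, a zero-free function $h-\alpha$ has the form $be^{\mu t}$.

**(F3) Leading parts.** Let $\ell:\mathbb C\to\mathbb R$ be $\mathbb Q$-linear. For nonconstant $h$, let $\ell(h)$ be the maximum of $\ell$ over the exponents of $h$, and let $h_\ell$ be the sum of the terms attaining it. Let $P$ have degree $d\ge1$ and leading coefficient $c$. If $\ell(h)\le0$, then $\ell(P(h))\le0$. If $\ell(h)>0$, then

$$\ell(P(h))=d\,\ell(h),\qquad P(h)_\ell=c\,h_\ell^d.$$

It follows that the exponents of $h$ lie in the $\mathbb Q$-span of those of $P(h)$. Otherwise some $\ell$ would vanish on that span and have $\ell(h)>0$.

We also use two published theorems.

**Ax's theorem** (Ax, 1971, Theorem 3). Let $y_1,\dots,y_k$ be holomorphic on a disc, with $k\ge1$ and no nontrivial rational linear combination constant. Then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

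**Extended Lüroth theorem** (Schinzel, 2000, §1.2). A field between $\mathbb C$ and $\mathbb C(x_1,\dots,x_k)$ of transcendence degree one over $\mathbb C$ is generated over $\mathbb C$ by one element.

## B. Rigidity of exponential polynomials

### B.1. Common factors

**Lemma B.1 (Algebraic dependence).** Let $z_1,w_1,z_2,w_2\in\mathcal E$. Suppose that $z_1=z_2\circ\sigma$ and $w_1=w_2\circ\sigma$ on a disc, where $\sigma$ is holomorphic and not affine. Then $z_1$ and $w_1$ are algebraically dependent over $\mathbb C$.

*Proof.* Choose $\mu_1,\dots,\mu_r$ as in (F1) for all four functions, and set

$$K_1=\mathbb C(t,e^{\mu_1t},\dots,e^{\mu_rt}),\qquad K_2=\mathbb C(\sigma,e^{\mu_1\sigma},\dots,e^{\mu_r\sigma}).$$

A combination $\alpha t+\beta\sigma$ is constant only if $\alpha=\beta=0$. So the $2r$ functions $\mu_jt,\mu_j\sigma$ satisfy the hypothesis of Ax's theorem, and $K_1K_2$ has transcendence degree at least $2r+1$.

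Both $K_i$ contain $K=\mathbb C(z_1,w_1)$. If $K$ had transcendence degree two, each $K_i$ would have transcendence degree at most $r-1$ over $K$. Then $K_1K_2$ would have transcendence degree at most $2+2(r-1)=2r$ over $\mathbb C$, a contradiction. ∎

**Lemma B.2 (Common generator).** Let $z,w\in\mathcal E$ be algebraically dependent, with $z$ nonconstant. Then $\mathbb C(z,w)=\mathbb C(h)$ for some $h\in\mathcal E$ satisfying one of the following:

1. $\operatorname{ord}h\ge2$ and $z,w\in\mathbb C[h]$;
2. $h=t$ and $z,w\in\mathbb C[h]$;
3. $h=e^{\mu t}$ and $z,w\in\mathbb C[h,h^{-1}]$.

*Proof.* Choose $R\ni z,w$ as in (F1). Lüroth's theorem gives a generator $h$ in the fraction field of $R$. Write $z=P(h)$ and $w=Q(h)$ with $P,Q$ rational.

After a Möbius change of $h$, we may assume that $P$ has a pole at infinity. Then $P=P_1/P_2$ with $P_1$ monic and $\deg P_1>\deg P_2$. The equation $P_1(h)-zP_2(h)=0$ shows that $h$ is integral over $R$, so $h\in R$.

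Since $z$ and $w$ are entire, every finite pole of $P$ or $Q$ is a value omitted by $h$. The three cases now follow from (F2), after an affine change of $h$. ∎

**Lemma B.3 (Factorization at a fold).** Let $z,w\in\mathcal E$ be real, and let $\sigma$ be the fold map at an asymmetric turning point $t_*$ of $z$. If $w\circ\sigma=w$, then $z=P(h)$ and $w=Q(h)$, where $P,Q$ are real polynomials and $h\in\mathcal E\cap\mathbb C(z,w)$ is real with $\operatorname{ord}h\ge2$.

*Proof.* The identities $z\circ\sigma=z$ and $w\circ\sigma=w$ extend to a complex disc. Lemmas B.1 and B.2 give a generator $h$. It is a rational function of $z$ and $w$, so $h\circ\sigma=h$. Differentiating at $t_*$ gives $h'(t_*)=0$, which excludes cases 2 and 3.

Normalize $h$ so that it takes the values $0$ and $1$ at two real times. The function $h^*(t)=\overline{h(\bar t)}$ also generates $\mathbb C(z,w)$, so $h^*=M(h)$ for a Möbius map $M$. Since $h$ is onto and $h^*$ is entire, $M$ is affine. It fixes $0$ and $1$, so $h^*=h$. Thus $h$ is real, and hence so are $P$ and $Q$. ∎

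### B.2. Generic solutions of a fixed equation

Call $z\in\mathcal E$ *composite* if $z=P(h)$ for a complex polynomial $P$ of degree at least two and some $h\in\mathcal E$ with $\operatorname{ord}h\ge2$.

Call a subset of $\mathbb C^k$ *thin* if it lies in a countable union of proper algebraic subsets. A thin set is null in $\mathbb C^k$, and its real points are null in $\mathbb R^k$.

**Lemma B.4 (Composite solutions are rare).** For every monic complex $p$ of degree $n\ge3$, the composite elements of $V_p$ form a thin set.

*Proof.* **Step 1 (nondegenerate solutions).** Call $z\in V_p$ *nondegenerate* if $\operatorname{ord}z=n$ and, at every complex zero $t_0$ of $z'$:

- **(N1)** $z''(t_0)\ne0$;
- **(N2)** $z'''(t_0)\ne0$;
- **(N3)** if the polynomial part of $z$ is a constant $a_0$, then $z(t_0)\ne a_0$.

The elements of order less than $n$ lie in finitely many proper subspaces. Failure of (N1) or (N2) puts a translate of $z$ in a fixed subspace of codimension two, because $n\ge3$.

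If $p(0)=0$, then (N3) is vacuous for elements of order $n$. If $p(0)\ne0$, then $z-a_0$ ranges over $\ker p(D)$. Failure of (N3) then again puts a translate of $z$ in a fixed subspace of codimension two.

The translates of such a subspace form a holomorphic image of $\mathbb C^n$ in $V_p\cong\mathbb C^{n+1}$, which is null. So almost every element of $V_p$ is nondegenerate. Nondegeneracy is preserved by complex affine changes of time, with $p$ changed accordingly.

**Step 2 (differentiate the factorization).** Fix $d\ge2$ and a space $H$ spanned by finitely many monomials $t^je^{\lambda t}$, with each $\lambda$ in the $\mathbb Q$-span of the roots of $p$. Consider the quasi-affine variety

$$X=\{(P,h):\ \deg P=d,\ h\in H,\ \operatorname{ord}h\ge2,\ P(h)\in V_p\}.$$

The condition $\operatorname{ord}h\ge2$ is Zariski open, since it says that $h'$ and $h''$ are linearly independent. By (F3), countably many such varieties account for all composite elements. It suffices to show that the map $(P,h)\mapsto P(h)$ from $X$ to $V_p$ is not dominant.

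Suppose it is dominant. By generic smoothness, every element of some nonempty Zariski-open subset of $V_p$ is the image of a smooth point at which the differential is onto. Choose a nondegenerate $z=P(h)$ in this subset. Every $v\in V_p$ then has the form

$$v=\dot P(h)+P'(h)\dot h,$$

with $\dot P$ a polynomial and $\dot h\in H$.

Since $d\ge2$, we may subtract a constant from $h$ and shift $P$ so that $P'(0)=0$. Every $v\in V_p$ is now a constant plus $h$ times an entire function. By (F2), we may translate time so that $h(0)=0$. We obtain:

- $z'(0)=0$ and $z(0)=P(0)$.
- Every zero of $h$ is simple, because no point is critical for all $v\in V_p$.
- Every zero $t_1$ of $h$ satisfies $v(t_1)=v(0)$ for all $v\in V_p$. By translation invariance, $t_1$ is a period of every $v\in V_p$.

**Step 3 (the case of one zero).** If $0$ is the only zero of $h$, Hadamard's theorem gives $h=Ate^{\mu t}$. Here $\mu\ne0$ because $\operatorname{ord}h\ge2$. The polynomial part of $P(h)$ is then $P(0)=z(0)$, contradicting (N3).

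**Step 4 (the periodic case).** Otherwise, the elements of $V_p$ have a common nonzero period. The roots of $p$ are then simple and nonzero, and they generate a cyclic group. Rescale complex time so that they are integers with greatest common divisor one. The common periods are now $2\pi i\mathbb Z$.

By (F1) and (F3), $h$ has constant coefficients and rational exponents. Let $a>b$ be its largest and smallest exponents. Reversing time if necessary, assume $a+b\ge0$, so that $a>0$.

For a common denominator $N$, write $h=e^{bt}G(e^{t/N})$. The polynomial $G$ has degree $N(a-b)$, and $G(0)\ne0$. By Step 2, its roots are simple and are $N$th roots of unity. Therefore

$$a-b\le1,\qquad\text{and}\qquad h=Ae^{bt}(e^t-1)\ \text{ if }a-b=1. \tag{5}$$

In particular, $b\ge\beta:=\max(a-1,-a)$.

**Step 5 (expand at infinity).** Write $P(x)=c(x-\kappa)^d+P_0(x)$ with $\deg P_0\le d-2$. Let $Ae^{at}$ be the leading term of $h$. The exponents of $z$ are integers, so as $t\to+\infty$ along the reals,

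$$z=cA^de^{dat}\bigl(1+O(e^{-t})\bigr),\qquad z=c(h-\kappa)^d\bigl(1+O(e^{-2at})\bigr).$$

Since $(h-\kappa)/(Ae^{at})\to1$, taking $d$th roots gives

$$h-\kappa=Ae^{at}+O(e^{\beta t}).$$

Thus every nonzero exponent of $h$ other than $a$ is at most $\beta\le b$. Such an exponent exists because $\operatorname{ord}h\ge2$. Hence $b=\beta\ne0$ and

$$h=Ae^{at}+A_1e^{bt}+A_2,\qquad AA_1\ne0.$$

**Step 6 (conclude).** If $b=-a$, then $h$ is even about some complex time $t_0$. So is $z$, which contradicts (N2).

Otherwise $b=a-1>-a$. Then $b>-1/2$, and (5) gives $h=Ae^{bt}(e^t-1)$.

- If $b>0$, the polynomial part of $z$ is $P(0)=z(0)$, contradicting (N3).
- If $-1/2<b<0$, then $h(t+2\pi i)=\epsilon h(t)$, where $\epsilon=e^{2\pi ib}$ and $\epsilon^2\ne1$. Periodicity of $z$ gives $P(\epsilon x)=P(x)$, so $P''(0)=0$. Then $z''(0)=P''(0)h'(0)^2+P'(0)h''(0)=0$, contradicting (N1). ∎

**Lemma B.5 (Nonlinear polynomials raise the order).** Let $\deg p=n\ge3$. For all $z\in V_p$ outside a thin set, $\operatorname{ord}Q(z)>n$ for every complex polynomial $Q$ of degree at least two.

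*Proof.* **Step 1 (countable reduction).** Discard the thin set where $\operatorname{ord}z\le1$. The exponents of $Q(z)$ lie in the group generated by the roots of $p$. So if $\operatorname{ord}Q(z)\le n$, then $Q(z)\in V_q$ for one of countably many monic $q$ of degree $n$. Fix such a $q$ and $d\ge2$, and put

$$Y=\{(Q,z):\ \deg Q=d,\ z\in V_p,\ \operatorname{ord}z\ge2,\ Q(z)\in V_q\}.$$

It suffices to show that the projection $Y\to V_p$ is not dominant.

**Step 2 (a large fibre).** Suppose it is dominant. Its nonempty fibres are invariant under $Q\mapsto aQ+b$ with $a\ne0$, so they have dimension at least two. Hence $\dim Y\ge n+3$.

The map $(Q,z)\mapsto Q(z)$ sends $Y$ into the composite elements of $V_q$. Its image is constructible and, by Lemma B.4, thin. The image therefore has dimension at most $n$, and some fibre of this map has dimension at least three.

**Step 3 (every fibre is small).** A Zariski tangent vector $(\dot Q,\dot z)$ to that fibre satisfies

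$$\dot Q(z)+Q'(z)\dot z=0,\qquad\deg\dot Q\le d.$$

So $\dot z=-\rho(z)$, where $\rho=\dot Q/Q'$. By (F2), $z$ is onto. Since $\dot z$ is entire, $\rho$ has no finite pole. It is therefore a polynomial of degree at most one, and it determines $(\dot Q,\dot z)$. Every tangent space of the fibre has dimension at most two, contradicting Step 2. ∎

### B.3. Functions invariant under the fold

Call a real $z\in V_p$ *rigid* if:

- **(R1)** $\operatorname{ord}z=n$;
- **(R2)** $z$ has no symmetric turning point;
- **(R3)** $z$ is not composite;
- **(R4)** $\operatorname{ord}Q(z)>n$ whenever $\deg Q\ge2$.

For $n\ge3$, define $\mathcal N$ to be the set of initial conditions of nonrigid solutions of (1). For $n=2$, put $\mathcal N=\varnothing$.

**Lemma B.6.** The set $\mathcal N$ is null.

*Proof.* Let $n\ge3$, and let $\mathcal B$ be the set of nonrigid elements of the real space $V_p^{\mathbb R}\cong\mathbb R^{n+1}$. Failure of (R1), (R3) or (R4) is a thin condition, by Lemmas B.4 and B.5. Failure of (R2) puts a real translate of $z$ in the codimension-two subspace $\{v'(0)=v'''(0)=0\}$. Hence $\mathcal B$ is null. It is also invariant under $z\mapsto az+b$ for $a\ne0$.

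The solutions of (1) form an affine hyperplane $S\subset V_p^{\mathbb R}$. If $g\ne0$, the map $(a,z)\mapsto az$ is a diffeomorphism from $(\mathbb R\setminus\{0\})\times S$ onto an open set. If $g=0$, then $\gamma_0\ne0$, and $(b,z)\mapsto z+b$ is an isomorphism from $\mathbb R\times S$ onto $V_p^{\mathbb R}$. In both cases, Fubini's theorem shows that $\mathcal B\cap S$ is null in $S$. ∎

**Proposition B.7 (Fold rigidity).** Let $z$ be as in Theorem 4.2, and let $\sigma$ be the fold map at a turning point. Then $\operatorname{ord}z=n$. Moreover, a real $w\in\mathcal E$ with $w\circ\sigma=w$ is affine in $z$ in each of the following cases:

1. $\operatorname{ord}w\le n$;
2. $\gamma_0\ne0$ and $w\in V_{p^2}$.

*Proof.* **Step 1 (order at least three).** Here $z$ is rigid. By (R2), Lemma B.3 and (R3), we have $w=Q(z)$ for a polynomial $Q$. In case 1, (R4) gives $\deg Q\le1$.

In case 2, choose $\ell$ with $\ell(z)>0$. By (R1), every root of $p$ is an exponent of $z$. A nonconstant $w\in V_{p^2}$ therefore has $\ell(w)\le\ell(z)$, and (F3) gives $\deg Q=1$.

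**Step 2 (order two: local expansion).** Translate the turning point to $0$. A nonconstant function of order one has no turning point, so $\operatorname{ord}z=2$. Since $z'$ is a nonzero solution of $p(D)z'=0$ and $z'(0)=0$, we have $z''(0)\ne0$. After an affine change of $z$,

$$z=\frac{t^2}{2}-\frac{\gamma_1t^3}{6}+O(t^4).$$

A $\sigma$-invariant analytic function is even in the coordinate $\varphi$, and hence is a power series in $z$. Thus $w=b+az+y$, where

$$y=cz^2+O(t^6)=c\Bigl(\frac{t^4}{4}-\frac{\gamma_1t^5}{6}\Bigr)+O(t^6).$$

**Step 3 (order two: eliminate $y$).** In case 1, we may assume that $w$ is nonconstant and lies in $V_q$, with $q=s^2+\eta_1s+\eta_0$. Since $w'(0)=0$, we have $a=w''(0)\ne0$. Evaluating $q(D)w'=0$ at zero gives $a(\eta_1-\gamma_1)=0$, so $\eta_1=\gamma_1$. In case 2, put $q=p$.

In both cases $y\in V_{pq}$, and $pq=s^4+2\gamma_1s^3+\cdots$. Evaluating $(pq)(D)y'=0$ at zero gives

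$$0=y^{(5)}(0)+2\gamma_1y^{(4)}(0)=-20\gamma_1c+12\gamma_1c.$$

Since $\gamma_1\ne0$, we get $c=0$. Then $y$ solves a homogeneous equation of order five with zero initial data, so $y=0$. ∎

## C. Proofs

### C.1. Proof of Theorem 4.2

The set $\mathcal N$ is null by Lemma B.6, and it does not depend on the window.

**Step 1 (a turning point suffices).** Let $w=f\circ z$ come from an exact fit. Then $w\in V_q$ and $w\circ\sigma=w$. Proposition B.7 gives $w=az+b$, so $f(u)=au+b$ on $z(I)$. Since $f$ is nonconstant, $a\ne0$, and hence $z\in V_q$. As $\operatorname{ord}z=n$, we have $p\mid q$. Both polynomials are monic of degree $n$, so $q=p$.

**Step 2 (a turning point is necessary).** Without a turning point, $z$ is strictly monotone on $I$. Given any $q$, choose a nonconstant real solution of $q(D)w=0$, and put $f=w\circ(z|_I)^{-1}$. ∎

### C.2. Proof of Theorem 4.4

**Step 1 (expose two roots).** There is a $\mathbb Q$-linear $\ell$ whose maximum over the roots is positive and is attained at exactly two of them, say $\lambda_1$ and $\lambda_2$. Under (a), the values $\ell(\lambda_j)$ can be prescribed freely. Under (b), the convex hull of $0,\lambda_1,\dots,\lambda_n$ is a polygon with an edge not containing $0$. Take the real-linear functional supporting that edge.

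**Step 2 (no factorization or symmetry).** The function $z_\ell=c_1e^{\lambda_1t}+c_2e^{\lambda_2t}$ has complex zeros, all of them simple. It is therefore not of the form $c\,h_\ell^d$ with $d\ge2$. By (F3), $z$ is not composite.

A symmetric turning point would make the set of roots invariant under negation. Both (a) and (b) exclude this. Thus (R1)–(R3) hold.

**Step 3 (count exponents).** Let $\deg Q=d\ge2$. If $d\ge m$, then $Q(z)_\ell=c\,z_\ell^d$ already has $d+1>m$ nonzero exponents.

If $d<m$, the sums $\sum k_j\lambda_j$ with $\sum k_j\le d$ are distinct. Those with $\sum k_j=d$ are therefore nonzero and occur in $Q(z)$ with nonzero coefficients. Their number is

$$\binom{n+d-1}{d}\ge\frac{n(n+1)}2>m.$$

In both cases $\operatorname{ord}Q(z)>m\ge n$. In particular, $z$ is rigid.

**Step 4 (conclude).** By Lemma B.3 and (R3), an exact fit of order $m$ has $\hat z=Q(z)$. Step 3 gives $\deg Q=1$. Then $z\in V_q$, so $p\mid q$. Finally, $(z-g/\gamma_0)^2$ solves a real homogeneous equation of order $n(n+1)/2$, which proves sharpness. ∎

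### C.3. Proof of Theorem 4.5

**Step 1 (an asymmetric turning point).** If $f$ has the stated form, then $f\circ z=Q(h)$ is a real exponential polynomial. It therefore solves an equation of the form (2).

Conversely, apply Lemma B.3 to the latent $w$ of an exact fit. It remains to show that $P$ is injective on $h(I)$. Since $h\in\mathbb C(z,w)$, there are bivariate polynomials $A_1,A_2$ with

$$x\,A_2(P(x),Q(x))=A_1(P(x),Q(x)),\qquad A_2(P(x),Q(x))\not\equiv0.$$

Suppose $x,y\in h(I)$ and $P(x)=P(y)$. Then $Q(x)=f(P(x))=Q(y)$. So $x=y$, unless both belong to the finite zero set of $A_2(P,Q)$. A polynomial that is not injective on an interval identifies infinitely many pairs of points in it. Hence $P$ is injective on $h(I)$.

**Step 2 (the remaining windows).** There are three cases.

- If $I$ has no turning point, every function on $I$ is a function of $z$.
- Suppose $I$ has exactly one turning point $t_*$, which is symmetric. For $s,t\in I$, the equality $z(s)=z(t)$ implies $|s-t_*|=|t-t_*|$. So $\cos(\omega(t-t_*))$ is a function of $z$ for every $\omega>0$.
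- Otherwise, take consecutive symmetric turning points $t_*$ and $t_*+L$. Then $z$ is even about $t_*$, is $2L$-periodic, and is strictly monotone between them. So $\cos(k\pi(t-t_*)/L)$ is a function of $z$ for every integer $k\ge1$.

Each case gives infinitely many second-order polynomials $q$. Multiplying them by $s^{n-2}$ gives infinitely many of order $n$. ∎

### C.4. Proof of Theorem 4.6

**Step 1 (exclude a null set).** Let $\mathcal H$ be the countable set consisting of $t$ and the functions $e^{\mu t}$, with $\mu\ne0$ in the $\mathbb Q$-span of the roots of $p$. Exclude those $z_2$ that

- are not rigid;
- equal $z_1(at+b)$ for some real $a,b$; or
- equal $L(ah_2+b)$, where $a,b\in\mathbb C$, $h_1,h_2\in\mathcal H$, and $L$ is a Laurent polynomial with $z_1=L(h_1)$.

The second family is smoothly parametrized by two real numbers. In the third, $h_1$ determines $L$. For each pair $(h_1,h_2)$, the initial condition of $z_2$ is then a rational function of $(a,b)$. Since $n\ge3$, the second family is null and the third is thin.

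**Step 2 (match the clips).** Let $w_i=f\circ z_i$ come from a joint exact fit. Choose a level in the common interval that is a regular value of both $z_i$. Local inversion gives an analytic $\sigma$ with

$$z_1=z_2\circ\sigma,\qquad w_1=w_2\circ\sigma.$$

By Step 1, $\sigma$ is not affine. Lemmas B.1 and B.2, applied with $\sigma$ and with $\sigma^{-1}$, give generators $h_i$ of $\mathbb C(z_i,w_i)$. Write $z_i=L_i(h_i)$. Composition with $\sigma$ identifies the two fields. Hence $h_1=M(h_2\circ\sigma)$ for a Möbius map $M$, and $L_2=L_1\circ M$.

**Step 3 (one generator has order at least two).** Suppose both generators fall under cases 2 or 3 of Lemma B.2. Then $h_1,h_2\in\mathcal H$. Each $L_i$ has poles only in $\{0,\infty\}$, and a pole at $0$ is possible only when $h_i$ is an exponential.

The map $M$ sends a pole of $L_2$ to a pole of $L_1$. Replacing $h_i$ by $1/h_i$ where needed, we may assume that both of these poles are at infinity. Then $M$ is affine, so $z_2=L_1(ah_2+b)$. This was excluded in Step 1.

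**Step 4 (conclude).** So some $h_i$ has order at least two. By (R3), $w_i$ is a polynomial in $z_i$. By (R4), $w_i=az_i+b$. The identities of Step 2 and analytic continuation give the same relation for the other clip. Thus $f$ is affine on the union of the ranges. As in App. C.1, $a\ne0$ and $q=p$. ∎

### C.5. Proof of Theorem 4.7

**Step 1 (normalize the latent solutions).** Let $\Theta=\mathbb R^n\times S^{n-1}$, a manifold of dimension $2n-1$. For $\theta=(\eta,\xi)\in\Theta$, let $w_\theta\in V_q$ be determined by

$$w_\theta(t_*)=0,\qquad\bigl(w_\theta'(t_*),\dots,w_\theta^{(n)}(t_*)\bigr)=\xi.$$

Every nonconstant real solution of (2) is $b+\rho w_\theta$ with $\rho>0$. After an affine change, $z=w_{\theta_+}$, where $\theta_\pm=(\gamma,\pm\xi_0)$.

Put $\Delta v=v-v\circ\sigma$ and $F(\theta,t)=\Delta w_\theta(t)$. The function $F$ is real analytic. By Proposition B.7, $F(\theta,\cdot)$ vanishes identically on $J$ only for $\theta=\theta_\pm$.

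**Step 2 ($2n$ pairs suffice).** For $\theta\ne\theta_\pm$, every zero of $F(\theta,\cdot)$ has finite multiplicity. So if $F(\theta,t_i)=0$ for $i=1,\dots,2n$, then $(\theta,t_1,\dots,t_{2n})$ lies in one of the sets

$$Z_j=\bigl\{\partial_t^{j_i}F(\theta,t_i)=0\ \text{ and }\ \partial_t^{j_i+1}F(\theta,t_i)\ne0\ \text{ for all }i\bigr\},\qquad j\in\mathbb Z_{\ge0}^{2n}.$$

By the implicit function theorem, each nonempty $Z_j$ is a manifold of dimension $2n-1$. Its projection to $J^{2n}$ is null. Removing these countably many projections proves part 1.

**Step 3 ($2n-1$ generic constraints are independent).** Assume the hypotheses of part 2. We have $z=\text{const}+\sum_jc_je^{\lambda_jt}$ with every $c_j\ne0$. Parametrize the nearby real sums $\sum_jc_je^{\lambda_jt}$ by $\vartheta\in\mathbb R^{2n}$, keeping conjugate terms paired.

At the true parameter $\vartheta_0$, the derivatives with respect to $\vartheta$ span the real kernel of $p(D)^2$, which has dimension $2n$. By Proposition B.7(2), the kernel of $\Delta$ on this space is one-dimensional.

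Let $\psi_1,\dots,\psi_{2n-1}$ be a basis of the image. The determinant $\det[\psi_j(t_i)]$ is a nonzero analytic function on $J^{2n-1}$. Hence, for almost every tuple, the $2n-1$ constraints (3) have a surjective differential in $\vartheta$ at $\vartheta_0$.

**Step 4 (construct aliases).** Fix such a tuple, and let $\lambda_1$ be nonreal. At each sample time $t$, replace the term $2\operatorname{Re}(c_1e^{\lambda_1t})$ in (3) by $2\operatorname{Re}(c_1e^{\lambda_1t+i\delta_t})$. By Step 3 and the implicit function theorem, the modified constraints have a solution near $\vartheta_0$ whenever all the phases $\delta_t$ are small.

Dirichlet's simultaneous approximation theorem gives arbitrarily large $\Omega$ for which $\Omega t$ is that small modulo $2\pi$ at every sample time. For each such $\Omega$, take the corresponding solution and replace $\lambda_1,\bar\lambda_1$ by $\lambda_1+i\Omega,\bar\lambda_1-i\Omega$. The result is a nonconstant real solution of an equation of order $n$, and it satisfies (3). Its roots are unbounded as $\Omega\to\infty$, so infinitely many $\eta$ are compatible. ∎

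### C.6. Proof of Theorem 4.8

We use the normalization of App. C.5. Constants depend only on $z$, $I$ and $B$. The operator $\Delta:L^2(I)\to L^2(J_0)$ is bounded, and $\Delta(f\circ z)=0$.

**Step 1 (the differential is injective).** Let $v$ be the derivative of $w_\theta$ at $\theta_+$ in a tangent direction $(\dot\eta,\dot\xi)$. Put $\dot q(s)=\sum_{j<n}\dot\eta_js^j$. Differentiating the equation for $w_\theta$ gives

$$p(D)v'=-\dot q(D)z',$$

so $v\in V_{p^2}$.

Suppose $\Delta v=0$. Proposition B.7(2) gives $v=az+b$, and hence $\dot q(D)z'=0$. Since $\deg\dot q<n=\operatorname{ord}z$, we get $\dot\eta=0$. Also, $\dot\xi=a\xi_0$ is tangent to the sphere at $\xi_0$, so $\dot\xi=0$. The same argument applies at $\theta_-$.

**Step 2 (a global lower bound).** The smooth map $\theta\mapsto\Delta w_\theta\in L^2(J_0)$ vanishes only at $\theta_\pm$, where its differential is injective. By compactness of $\{|\eta|\le B\}\times S^{n-1}$, there is $c>0$ with

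$$\|\Delta w_\theta\|_{L^2(J_0)}\ge c\,\operatorname{dist}(\theta,\{\theta_+,\theta_-\})\qquad\text{whenever }|\eta|\le B.$$

Any real solution of (2) can be written as $w=b+\rho w_\theta$ with $\rho\ge0$. On the same compact set, $\theta\mapsto w_\theta\in L^2(I)$ is bounded and Lipschitz. So $\operatorname{sd}(w)\le C\rho$, and the distance from $w$ to $\operatorname{span}(1,z)$ is at most $C\rho\operatorname{dist}(\theta,\{\theta_+,\theta_-\})$. Therefore

$$\operatorname{sd}(w)\,|\eta-\gamma|+\min_{a,b}\|w-az-b\|\le C\|\Delta w\|_{L^2(J_0)}. \tag{6}$$

**Step 3 (pass to an inexact fit).** Let $r=q(D)\hat z-\hat g$. Let $w$ solve (2) with the same derivatives of orders $0,\dots,n-1$ as $\hat z$ at $t_*$. Variation of constants gives $\|\hat z-w\|\le C\|r\|$, uniformly over $|\eta|\le B$. Hence

$$\|\Delta w\|_{L^2(J_0)}=\|\Delta(w-f\circ z)\|_{L^2(J_0)}\le C\bigl(\|r\|+\|\hat z-f\circ z\|\bigr).$$

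Replacing $w$ by $\hat z$ on the left side of (6) changes it by at most $(2B+1)\|\hat z-w\|\le C\|r\|$. This proves (4). ∎
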